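# Limits of Posterior Projection: Optimal Contraction Rates for Gaussian and Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Patra & Dunson showed that projecting a posterior onto a correctly specified convex constraint does not slow its contraction. We determine how much projection can accelerate it, in Gaussian white noise with $L_2$ loss, when the constraint is a Besov or first-order Sobolev ball with integrability $1<p<2$. The prior and the Hilbert norm used for projecting may depend on the constraint and the sample size, but not on the data. Let $s$ be smoothness divided by dimension. For $s<1/2$, no Gaussian prior attains the minimax rate under any such norm. For $s<1-p/2$, no log-concave prior attains it under norms uniformly equivalent to the loss. In both cases we find the best possible rate up to constants; it lies strictly between the linear and minimax rates. We also give a compact convex set on which a polynomial rate is attainable, yet the best rate in both classes is $1/\log n$. A Gaussian posterior achieves that rate without any projection.

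*Some key words*: Besov ball; Contraction rate; Log-concave prior; Lower bound; Metric projection; Uniform convexity.

## 1. INTRODUCTION

A convenient way to impose a constraint in Bayesian inference is to sample from an unconstrained posterior and replace each draw by the nearest feasible point. Patra & Dunson (2018) gave a general theory for this device. Their Theorem 2 states that the projected posterior contracts at least as fast as the original one, and they ask when projection gives better estimates than traditional methods. The theorem leaves room for a stronger conclusion: a tractable prior, suitably tuned and suitably projected, might attain the minimax rate of the constrained problem.

Besov and Sobolev balls with $p<2$ are a natural test. Linear estimators are polynomially suboptimal on them (Donoho & Johnstone, 1998), as are Gaussian posteriors (Agapiou & Wang, 2024). Projection is nonlinear, so it escapes these bounds. It also brings a second tuning parameter, the norm, whose importance is stressed by Astfalck et al. (2026). Freyberger & Kappenberg (2026) optimize this norm for linear inequalities in fixed dimension.

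Euclidean projection of the raw data is least squares, which can be suboptimal (Birgé & Massart, 1993; Zhang, 2013; Chatterjee, 2014). The closest work to ours is Aolaritei et al. (2025), who prove this on finite-dimensional $\ell_p$ balls with $1<p<2$. Shang (2026) obtains the pointwise risk of least squares on weighted balls. Zhang (2027) constructs a polytope on which copying the data on a subspace and projecting on its complement is suboptimal for every subspace. These results do not cover an arbitrary prior covariance combined with an arbitrary Hilbert norm, nor the nonlinear shrinkage of a log-concave prior.

We prove lower bounds for both classes and construct priors that match them. From Aolaritei et al. we take the idea that noise inflates the Lagrange multiplier of the constraint, which then suppresses a single spike. Their calculation is coordinatewise. We replace it by a stability inequality whose constants do not depend on the projection norm, combined with the classical duality between type and cotype (Ledoux & Talagrand, 1991, Ch. 9). The log-concave bound builds on a phenomenon found for Laplace priors by Castillo et al. (2015): the posterior cannot both suppress null coordinates and preserve a signal. All proofs are in §7.

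## 2. THEORY & METHODS

### 2.1. Notation and formulation

Let $(\Theta,\|\cdot\|)$ be a real separable Hilbert space, possibly finite-dimensional. In an orthonormal basis we observe
$$X_i=\theta_{0i}+n^{-1/2}Z_i,$$
with independent standard normal $Z_i$. The true value $\theta_0$ lies in a compact, convex, symmetric set $K$, with support function $h(g)=\sup_{x\in K}\langle g,x\rangle$. Throughout, $1<p<2$ and $q=p/(p-1)$.

A *procedure* consists of a prior on $\Theta$ and a bounded self-adjoint operator $H$ with $\langle Hx,x\rangle>0$ for $x\ne0$. Both may depend on $n$ and $K$, but not on $X$. The metric projection is
$$Ty=\operatorname*{arg\,min}_{x\in K}\langle H(y-x),y-x\rangle ,$$
which is single-valued and continuous. If $Y$ is a draw from the unconstrained posterior, then $TY$ is a draw from the projected posterior. Thus
$$Q(\theta_0,\epsilon)=\mathrm{pr}_{\theta_0}(\|TY-\theta_0\|>\epsilon)$$
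is the expected projected posterior mass outside an $\epsilon$-ball about the truth.

**Definition 1.** A class of procedures has *optimal rate* $r_n$ on $K$ if there are $c,C>0$ such that, for all large $n$,

1. some member satisfies $\sup_{\theta_0\in K}E_{\theta_0}\|TY-\theta_0\|^2\le Cr_n^2$;
2. every member satisfies $\sup_{\theta_0\in K}Q(\theta_0,cr_n)\ge1/8$.

The prior must be restricted, since otherwise every ordinary posterior on $K$ would count as a projected posterior. We study two classes.

- $\mathcal G$ allows any Gaussian prior, possibly degenerate, and any $H$.
- $\mathcal L_\kappa$ allows any log-concave prior and any $H$ with $I\preceq H\preceq\kappa I$.

The condition on $H$ in $\mathcal L_\kappa$ is, after rescaling, the bi-Lipschitz Assumption 4 of Patra & Dunson. A measure $\mu$ is log-concave if $\mu\{aA+(1-a)B\}\ge\mu(A)^a\mu(B)^{1-a}$ for compact $A,B$ and $0<a<1$. This includes Gaussian and Laplace series priors and their truncations to convex sets. No product structure is assumed.

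### 2.2. Metric projection in an arbitrary Hilbert norm

Put $g(y)=H(y-Ty)$ and $\tau(y)=h\{g(y)\}$. The first-order condition for the projection is
$$\langle g(y),Ty\rangle=\tau(y),\tag{1}$$
so $\tau(y)$ plays the role of the Lagrange multiplier.

**Assumption 1.** There are a dense linear subspace $V\subset\Theta$ and a linear map $D:V\to L_p(\nu)$, with $\nu$ a $\sigma$-finite measure, such that $K=\{x\in V:\|Dx\|_p\le1\}$.

Write $\|x\|_K=\|Dx\|_p$ on $V$, and $\|x\|_K=\infty$ elsewhere. For $t\ge0$ define the closed, convex, symmetric set
$$M_t=HK+\{g:h(g)\le t\}.$$
Then $Hy\in M_t$ whenever $\tau(y)\le t$. The next lemma shows that, once the multiplier reaches $t$, perturbations that are small relative to $M_t$ barely move the projection.

**Lemma 1.** *Under Assumption 1, let $0<\lambda\le1$ and $\delta=(p-1)\lambda^2/16$. If $\|Ty-Ty'\|_K\ge\lambda$ and $0\le t\le\tau(y)$, then $H(y-y')\notin\delta M_t$.*

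## 3. METRIC PROJECTION OF GAUSSIAN POSTERIORS

**Theorem 1.** *There is $c_p>0$, depending only on $p$, with the following property. Under Assumption 1, let $e_1,\dots,e_k$ be orthonormal with $h(e_j)\le\rho$. Suppose that $\theta_j^\pm=\theta_*\pm\lambda\rho e_j\in K$ for all $j$, where $0<\lambda\le1$. If*
$$n^{1/2}\rho\le c_p\lambda k^{1/q},$$
*then every procedure in $\mathcal G$ satisfies $\max_{j,\pm}Q(\theta_j^\pm,\lambda\rho/2)\ge1/8$.*

The condition number of $H$ is unrestricted, and $H$ need not commute with the prior covariance. The proof also covers every point estimator $T(m_0+AX)$ with $m_0\in\Theta$ and $A$ a Hilbert–Schmidt operator.

As an illustration, let $K$ be the unit $\ell_p$ ball of $\mathbb R^k$ and take $\rho=\lambda=1$. If $k^{1/q}\ge n^{1/2}/c_p$, some signed basis vector is missed by more than $1/2$ with probability at least $1/8$. Aolaritei et al. (2025, Proposition 1) found a threshold of this order for least squares. Theorem 1 shows that no linear preprocessing, Gaussian prior or data-independent Mahalanobis norm changes that order.

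## 4. METRIC PROJECTION OF LOG-CONCAVE POSTERIORS

A log-concave posterior can respond nonlinearly to a spike, so a different argument is needed.

**Assumption 2.** There are $\rho>0$, $0<\lambda\le1$, a point $\theta_*$ and orthogonal vectors $u_1,\dots,u_k$ such that $\theta_j=\theta_*+u_j\in K$ and

(i) $\lambda\rho\le\|u_j\|\le\rho$;

(ii) $(\sum_j|\langle g,u_j\rangle|^q)^{1/q}\le h(g)$ for every $g\in\Theta$;

(iii) if $x\in K$, $\|x-\theta_j\|\le\lambda\rho$ and $\langle g,x\rangle=h(g)$, then $\langle g,u_j\rangle\ge\lambda h(g)$.

Condition (ii) says that $K$ contains the $\ell_p$ ball spanned by the $u_j$. Condition (iii) says that every outward normal near $\theta_j$ has a substantial component along $u_j$. The assumption is verified in §7.4 for all our examples.

**Theorem 2.** *There is $c_p>0$, depending only on $p$, such that under Assumption 2 and the condition*
$$1+n\rho^2\le c_p\lambda^2k^{1/q}/\kappa,$$
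*every procedure in $\mathcal L_\kappa$ satisfies $\max_jQ\{\theta_j,\lambda\rho/(2\kappa)\}\ge1/8$.*

Theorem 1 compares $k^{1/q}$ with the signal-to-noise ratio $n^{1/2}\rho$, whereas Theorem 2 compares it with the square of that ratio. Both thresholds turn out to be sharp in order.

## 5. OPTIMAL RATES

### 5.1. Priors that attain the bounds

For $\alpha>0$ put
$$s=\alpha+\frac1p-\frac12,\qquad r_n(a)=n^{-\alpha/(2\alpha+a)},\qquad r_n^*=n^{-s/(2s+1)}.$$
The rate $r_n(2/q)$ is slower than $r_n^*$ exactly when $s<1/2$. The rate $r_n(1/q)$ is slower than $r_n^*$ exactly when $s<1-p/2$.

**Assumption 3.** There is $R<\infty$ such that $\|x_{(\ell)}\|_p\le R2^{-\ell\alpha}$ for all $x\in K$ and $\ell\ge0$, where $x_{(\ell)}=(x_i:2^\ell\le i<2^{\ell+1})$.

**Theorem 3.** *Let Assumption 3 hold and take $H=I$.*

*(a) If $s\ne1/2$, some Gaussian series prior gives*
$$\sup_{\theta_0\in K}E_{\theta_0}\|TY-\theta_0\|^2\le C\max\{r_n(2/q),r_n^*\}^2.$$

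*(b) If $s\ne1-p/2$, some Laplace series prior gives*
$$\sup_{\theta_0\in K}E_{\theta_0}\|TY-\theta_0\|^2\le C\max\{r_n(1/q),r_n^*\}^2.$$

*Here $C=C(p,\alpha,R)$. At the excluded values of $s$, the bounds hold with an extra factor $\log(en)$.*

Rates for unprojected Laplace series priors were studied by Agapiou et al. (2021). Here the prior only has to control the residual noise in a weighted $\ell_q$ norm, because the projection removes the rest.

### 5.2. Besov and Sobolev balls

The *Besov ball* is
$$K=\Big\{\theta\in\ell_2:\sum_i i^{\alpha p}|\theta_i|^p\le1\Big\}.$$
In a wavelet basis in dimension $d$, it is a ball of $B^{sd}_{p,p}$. The *Sobolev ball* in $\Theta=L_2(\mathbb T^d)$, on the unit torus, is
$$K=\Big\{f:\|f\|_p^p+\sum_{i=1}^d\|\partial_if\|_p^p\le1\Big\}.$$
For this ball $s=1/d$, and we require $\alpha=1/d+1/2-1/p>0$, which makes it compact. On both balls the minimax rate is $r_n^*$ and the linear minimax rate is $r_n(1)$; see Donoho & Johnstone (1998).

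**Corollary 1.** *Let $K$ be the Besov or Sobolev ball, and fix $\kappa\ge1$.*

*(a) If $s\ne1/2$, the optimal rate of $\mathcal G$ is $\max\{r_n(2/q),r_n^*\}$.*

*(b) If $s\ne1-p/2$, the optimal rate of $\mathcal L_\kappa$ is $\max\{r_n(1/q),r_n^*\}$.*

*Both are attained with $H=I$.*

Projection therefore removes the whole deficit of Gaussian priors when $s>1/2$, and only part of it when $s<1/2$. Optimizing the norm within either class does not improve the rate.

| Dimension | Linear estimators | Projected Gaussian | Projected log-concave | Minimax |
|---|---|---|---|---|
| $d=1$ | 5/16 | 1/3 | 1/3 | 1/3 |
| $d=3$ | 1/8 | 1/6 | 1/5 | 1/5 |
| $d=5$ | 1/32 | 1/22 | 1/12 | 1/7 |

Table 1: The exponent $e$ in the optimal rate $n^{-e}$ on the Sobolev ball with $p=3/2$.

### 5.3. A constraint on which projection gains nothing

**Corollary 2.** *Let $K=\{\theta\in\ell_2:\sum_i|\theta_i\log(i+1)|^p\le1\}$, and fix $\kappa\ge1$. Both $\mathcal G$ and $\mathcal L_\kappa$ have optimal rate $1/\log n$. An unprojected Gaussian posterior attains this rate uniformly on $K$. The minimax rate is $O(n^{-(2-p)/4})$.*

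On this set, Theorem 2 of Patra & Dunson already gives the best rate available in either class, although a polynomial rate is statistically possible.

### 5.4. A fixed true parameter

The unfavourable truths in Theorems 1 and 2 vary with $n$, whereas Patra & Dunson consider a fixed truth. The obstruction persists in that formulation.

**Corollary 3.** *Consider any of the following cases:*

- *$\mathcal G$ on the Besov or Sobolev ball, with $r_n=r_n(2/q)$;*
- *$\mathcal L_\kappa$ on the Besov ball, with $r_n=r_n(1/q)$;*
- *either class on the set of Corollary 2, with $r_n=1/\log n$.*

*For every sequence of procedures in the class and every $\epsilon_n=o(r_n)$, we have $\limsup_nQ_n(\theta_0,\epsilon_n)\ge1/9$ for all $\theta_0$ outside a meagre subset of $(K,\|\cdot\|)$.*

## 6. SUMMARY & FUTURE RESEARCH

We have found the exact worst-case benefit of posterior projection, on the balls considered, for two large classes of procedures. Several questions remain. We do not know whether the bound for $\mathcal L_\kappa$ survives arbitrary condition numbers, as the bound for $\mathcal G$ does. At the two critical smoothness values, our bounds on the rate differ by $(\log n)^{1/2}$. The lower bounds do not cover non-Hilbert norms, data-dependent tuning, or hierarchical priors that fail to be log-concave. Any projection method that is minimax for $s<1-p/2$ must lie outside both of our classes.

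## 7. SUPPLEMENTARY MATERIAL

We use two published inequalities repeatedly. Ball et al. (1994) show that
$$\|f+g\|_p^2+\|f-g\|_p^2\ge2\|f\|_p^2+2(p-1)\|g\|_p^2.$$
Under Assumption 1 this gives
$$\|x+x'\|_K\le2-\tfrac14(p-1)\|x-x'\|_K^2\qquad(x,x'\in K).\tag{S1}$$

Next, let $\mu$ be log-concave and let $M$ be closed, convex and symmetric, with gauge $\|\cdot\|_M$ and $\mu(M)\ge2/3$. Borell (1974, Lemma 3.1) gives the first bound below, and integration gives the second:
$$\mu(\|w\|_M>r)\le2^{(1-r)/2}\quad(r\ge0),\qquad \int\|w\|_M^q\,d\mu\le B_q^q.\tag{S2}$$
Here $B_q$ depends only on $q$.

### 7.1. Lower bound for Gaussian priors

*Proof of Lemma 1.* Write $x=Ty$, $g=g(y)$ and $\tau=\tau(y)$, and use primes for $y'$. By (S1), $\|x+x'\|_K\le2-4\delta$. Hence (1) gives
$$\langle g,x-x'\rangle=2\tau-\langle g,x+x'\rangle\ge4\delta\tau,$$
and likewise $\langle g',x'-x\rangle\ge4\delta\tau'$.

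Suppose that $H(y-y')=Hz+e$ with $\|z\|_K\le\delta$ and $h(e)\le\delta t$. Put $w=x-x'-z$. Then $0<\lambda-\delta\le\|w\|_K\le3$ and $g-g'-e=-Hw$. Therefore
$$0>-\langle Hw,w\rangle=\langle g-g'-e,w\rangle\ge4\delta(\tau+\tau')-\delta(\tau+\tau')-3\delta t\ge0,$$
a contradiction. ∎

*Proof of Theorem 1.* For the prior $N(m,\Sigma)$, the posterior is $N(m_0+AX,A/n)$, where $A=n\Sigma(I+n\Sigma)^{-1}$ is trace class and $m_0=(I-A)m$. We can thus realize posterior draws under all $2k$ truths on one probability space:
$$Y_j^\pm=m_0+A\theta_j^\pm+\xi,\qquad \xi=n^{-1/2}AZ+\zeta,$$
with $\zeta$ centred Gaussian and independent of $Z$.

Suppose the conclusion fails. Then, for each $j$, with probability above $3/4$ both $\|TY_j^\pm-\theta_j^\pm\|\le\lambda\rho/2$. On that event $\langle TY_j^+-TY_j^-,e_j\rangle\ge\lambda\rho$. Since $h(e_j)\le\rho$, it follows that
$$\|TY_j^+-TY_j^-\|_K\ge\lambda.\tag{S3}$$

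*Step 1: the noise is bounded relative to $M_t$.* Let $t_j$ be the smallest number with $\mathrm{pr}\{\tau(Y_j^+)\le t_j\}\ge2/3$, and let $t=t_i=\min_jt_j$. Then $HY_i^+\in M_t$ with probability at least $2/3$. Now $HY_i^+$ is a translate of the centred Gaussian vector $H\xi$. By Anderson's inequality, $\mathrm{pr}(H\xi\in M_t)\ge2/3$. Hence (S2) gives
$$E\|H\xi\|_{M_t}^q\le B_q^q.\tag{S4}$$

*Step 2: no signal is small relative to $M_t$.* For every $j$ we have $\mathrm{pr}\{\tau(Y_j^+)\ge t\}\ge1/3$. This event intersects the event on which (S3) holds. Since $Y_j^+-Y_j^-=2\lambda\rho Ae_j$, Lemma 1 yields the deterministic statement
$$2\lambda\rho HAe_j\notin\delta M_t.$$

By the bipolar theorem, the support function of $M_t$ is
$$\sigma(f)=h(Hf)+t\|f\|_K,$$
with the second term omitted if $t=0$. It is positive for $f\ne0$, because $V$ is dense and $H$ is injective. Strict separation therefore gives $f_j\in\Theta$ with
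$$\sigma(f_j)=1,\qquad\langle HAe_j,f_j\rangle>\frac{\delta}{2\lambda\rho}=\frac{(p-1)\lambda}{32\rho}.\tag{S5}$$

*Step 3: a random sum of the $f_j$.* The variables $\gamma_j=\langle Z,e_j\rangle$ are independent standard normals. Put $F=\sum_j\gamma_jf_j$.

The functional $Dx\mapsto\langle Hf_j,x\rangle$ has norm at most one on $DV$. By the Hahn–Banach theorem it is represented by some $\psi_j\in L_q(\nu)$ with $\|\psi_j\|_q\le1$. Consequently,
$$\{Eh(HF)^q\}^{1/q}\le\Big(E\Big\|\sum_j\gamma_j\psi_j\Big\|_q^q\Big)^{1/q}\le q^{1/2}\Big\|\sum_j\psi_j^2\Big\|_{q/2}^{1/2}\le(qk)^{1/2}.$$
If $t>0$, then $f_j\in V$ and $\|tDf_j\|_p\le1$. Since $p<2$,
$$E(t\|F\|_K)^p\le\int\Big\{\sum_j(tDf_j)^2\Big\}^{p/2}d\nu\le\sum_j\|tDf_j\|_p^p\le k.$$
Together these bounds give $\{E\sigma(F)^p\}^{1/p}\le(1+q^{1/2})k^{1/p}$.

*Step 4: comparison.* We have $E(\gamma_j\xi)=n^{-1/2}Ae_j$. By (S5), Hölder's inequality and (S4),
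$$\frac{k(p-1)\lambda}{32\rho n^{1/2}}<E\langle H\xi,F\rangle\le E\{\|H\xi\|_{M_t}\sigma(F)\}\le B_q(1+q^{1/2})k^{1/p}.$$
This contradicts the hypothesis when $c_p=(p-1)/\{32B_q(1+q^{1/2})\}$. ∎

### 7.2. Lower bound for log-concave priors

**Lemma 2.** *Let the prior be log-concave and fix $\theta,\theta'\in\Theta$. For almost every $Z$, the posteriors $\mu,\mu'$ given $\theta+n^{-1/2}Z$ and $\theta'+n^{-1/2}Z$ are log-concave, and $\mathrm{KL}(\mu'\mid\mu)\le n\|\theta'-\theta\|^2/2$.*

*Proof.* A probability measure on $\Theta$ is log-concave if and only if all its finite-dimensional continuous linear images are, and the property is preserved by weak limits (Borell, 1974).

First use only $X_1,\dots,X_m$. The likelihood is then a log-concave function of $m$ coordinates, so the posteriors $\mu_m,\mu'_m$ are log-concave. Let $v$ be $\theta'-\theta$ truncated to these coordinates, and put
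$$\phi(a)=\log\int e^{an\langle v,y\rangle}\,d\mu_m(y).$$
Under each of these exponential tilts, the law of $(y_1,\dots,y_m)$ is a log-concave measure multiplied by $\exp(-n\sum_{i\le m}y_i^2/2)$. Its covariance is at most $I/n$ (Brascamp & Lieb, 1976). Thus $\phi''\le n\|v\|^2$, and
$$\mathrm{KL}(\mu_m'\mid\mu_m)=\phi'(1)-\phi(1)=\int_0^1a\phi''(a)\,da\le n\|v\|^2/2.$$

As $m\to\infty$, martingale convergence shows that these posteriors converge weakly to the full posteriors. This holds almost surely under the marginal law of $X$, which is equivalent to its law under every fixed parameter. Weak lower semicontinuity of the divergence completes the proof. ∎

*Proof of Theorem 2.* Put $\epsilon=\lambda\rho/(2\kappa)$ and $E_j=\{y:\|Ty-\theta_j\|\le\epsilon\}$. Define an affine map $W:\Theta\to\mathbb R^k$ by $W_j(y)=\langle H(y-\theta_*),u_j\rangle$.

*Step 1: success requires a dominant coordinate.* For $y\in E_j$,
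$$H(y-\theta_*)=g(y)+H(u_j+w),\qquad\|w\|\le\epsilon.$$
By (1), (i) and (iii),
$$W_j\ge\lambda\tau(y)+\|u_j\|^2-\kappa\epsilon\|u_j\|\ge\lambda\tau(y)+\lambda^2\rho^2/2.$$
By (ii) and Bessel's inequality, $\|W\|_q\le\tau(y)+2\kappa\rho^2$. With $\eta=\lambda^2/(4\kappa)$, we obtain
$$W_j\ge\eta\|W\|_q>0\quad\text{on }E_j.\tag{S6}$$

*Step 2: a common scale.* Suppose the conclusion fails. Let $\mu_j$ be the posterior given $\theta_j+n^{-1/2}Z$, and let $S=\{j:\mu_j(E_j)\ge3/4\}$. Markov's inequality gives $E|S|>k/2$. Fix a value of $Z$ for which $|S|>k/2$ and Lemma 2 holds for all pairs.

For $j\in S$, let $t_j$ be the smallest number with $\mu_j(\|W\|_q\le t_j)\ge2/3$. It is positive by (S6). Let $t=t_i=\min_{j\in S}t_j$. Then
$$\mu_j(W_j\ge\eta t)\ge\tfrac34+\tfrac13-1=\tfrac1{12}\qquad(j\in S).\tag{S7}$$

*Step 3: some coordinate is exponentially unlikely to dominate under $\mu_i$.* The law of $W$ under $\mu_i$ is log-concave, so (S2) gives
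$$\sum_j\int|W_j|^q\,d\mu_i\le(B_qt)^q.$$
Some $j\in S$ therefore has $\int|W_j|^qd\mu_i\le2(B_qt)^q/k$. By Markov's inequality, $\mu_i(|W_j|\le3B_qtk^{-1/q})\ge2/3$. A second application of (S2) gives
$$\mu_i(W_j\ge\eta t)\le\mu_i(|W_j|>\eta t/2)\le2^{(1-r)/2},\qquad r=\frac{\eta k^{1/q}}{6B_q}.\tag{S8}$$

*Step 4: change of measure.* For any event $A$,
$$\mathrm{KL}(\mu_j\mid\mu_i)\ge\mu_j(A)\log\{1/\mu_i(A)\}-\log2.$$
Lemma 2 and orthogonality bound the left side by $n\rho^2$. Substituting (S7) and (S8) gives $r\le25+24n\rho^2/\log2$, and hence
$$\lambda^2k^{1/q}/\kappa\le840B_q(1+n\rho^2).$$
This contradicts the hypothesis when $c_p=1/(900B_q)$. ∎

### 7.3. Upper bounds

**Lemma 3.** *Let $X=\theta+Z$ be scalar, with $Z$ standard normal. Let $Y$ be a posterior draw under the prior density proportional to $e^{-t|y|}$, where $t\ge1$. Then $E(Y-\theta)^2\le8t^2$. If $|\theta|\le t/2$, then also $E|Y|^q\le C_qt^{-q}$.*

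*Proof.* For the functions $\phi$ used below, integration by parts gives
$$E[\phi(Y)\{Y-X+t\operatorname{sgn}Y\}\mid X]=E\{\phi'(Y)\mid X\}.$$
Take $\phi(y)=y-X$ and put $v=E\{(Y-X)^2\mid X\}$. Then $v\le1+tv^{1/2}$, so $v\le2+t^2$. The first claim follows.

Now take $\phi(y)=|y|^q\operatorname{sgn}y$ and put $m=\{E(|Y|^q\mid X)\}^{1/q}$. Jensen's inequality gives
$$m^{q+1}+(t-|X|)m^q\le qm^{q-1}.$$
If $|\theta|\le t/2$, then
$$m^2+tm/2\le q+|Z|m\le q+Z^2/4+m^2.$$
Thus $m\le(2q+Z^2/2)/t$, which proves the second claim. ∎

*Proof of Theorem 3.* For $H=I$ and $\theta_0\in K$, (1) gives the usual least squares inequality $\|TY-\theta_0\|^2\le\langle Y-\theta_0,TY-\theta_0\rangle$. For any decomposition $Y-\theta_0=b+\xi$, Hölder's inequality on each block then yields
$$\|TY-\theta_0\|^2\le\|b\|^2+4R\sum_\ell2^{-\ell\alpha}\|\xi_{(\ell)}\|_q.\tag{S9}$$

Let $\epsilon$ be the maximum of the two rates in the relevant part of the theorem, and choose $L$ with $2^{-L\alpha}\asymp\epsilon$. Both priors have independent coordinates and vanish on blocks $\ell\ge L$. We assign those blocks to $b$, at cost $O(\epsilon^2)$.

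Write $N=2^\ell$ and $N_0=n^{1/(2s+1)}$. Then $N_0/n=(r_n^*)^2$ and $N_0^{\alpha+1/p}=n^{1/2}$.

(a) Give the remaining coordinates $N(0,1)$ priors. Then $Y_i-\theta_{0i}$ equals $-\theta_{0i}/(n+1)$ plus a centred normal variable of variance at most $2/n$. Assign to $b$ the deterministic terms and the noise on blocks with $N\le N_0$. This costs $O(N_0/n)$ in expectation.

Assign the remaining noise to $\xi$. A block then contributes to the expectation of (S9) at most a constant times
$$N^{1/q-\alpha}n^{-1/2}=(N_0/n)(N/N_0)^{1/2-s}.$$
If $s>1/2$, these terms sum to $O(N_0/n)$. If $s<1/2$, they sum to $O\{2^{L(1/q-\alpha)}n^{-1/2}\}$. This is $O(\epsilon^2)$, since $2^{L(\alpha+1/q)}\asymp n^{1/2}$.

(b) On block $\ell<L$ use the prior density proportional to $\exp(-n^{1/2}t|\theta_i|)$, where
$$t=\max\{1,(N/N_0)^\beta\},\qquad\beta=\frac{(p-1)(s+1/2)}{3-p}.$$
Assign blocks with $N\le N_0$ to $b$. By Lemma 3, applied after multiplying by $n^{1/2}$, they cost $O(N_0/n)$.

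On the other blocks put $(b_i,\xi_i)=(-\theta_{0i},Y_i)$ if $n^{1/2}|\theta_{0i}|\le t/2$, and $(b_i,\xi_i)=(Y_i-\theta_{0i},0)$ otherwise. Lemma 3 gives, with the sum taken over the block,
$$E\|b_{(\ell)}\|^2\lesssim\sum_i\min(\theta_{0i}^2,t^2/n)\lesssim N^{-\alpha p}(tn^{-1/2})^{2-p}=:U_1,$$
$$N^{-\alpha}E\|\xi_{(\ell)}\|_q\lesssim N^{1/q-\alpha}/(tn^{1/2})=:U_2.$$
The choice of $t$ makes $U_1=U_2$. Their common value $U$ satisfies
$$U^{3-p}=U_1U_2^{2-p}=N^{-2\alpha}(N^{1/q}/n)^{2-p}=N^{2-p-2s}n^{p-2}.$$
In particular $U=N_0/n$ at $N=N_0$. If $s>1-p/2$, the terms decrease geometrically and sum to $O(N_0/n)$. If $s<1-p/2$, they increase geometrically. In that case $N^{1/q}/n\asymp N^{-2\alpha}$ at $N=2^L$, so the sum is $O(2^{-2L\alpha})=O(\epsilon^2)$.

At either critical value there are $O\{\log(en)\}$ terms, each of order $N_0/n$. ∎

### 7.4. Verification for the examples

*Weighted balls.* Let $K=\{\sum_i|\theta_i/a_i|^p\le1\}$, with $a_i=i^{-\alpha}$ or $a_i=1/\log(i+1)$. Assumption 1 holds, and $h(g)=(\sum_i|a_ig_i|^q)^{1/q}$. Assumption 3 holds for the first choice of weights. In both cases $a_{2k}\ge c_0a_k$ for a constant $0<c_0\le1$.

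Fix a finitely supported $\theta_*$ with $\|\theta_*\|_K\le1-\omega$, where $0<\omega\le1$. For $k$ beyond its support, use the basis vectors $e_j$ with $k<j\le2k$, and take
$$\rho=a_k,\qquad u_j=\omega a_je_j,\qquad\lambda=c_0\omega^2/2.$$
Then $h(e_j)\le\rho$ and $\theta_*\pm\lambda\rho e_j\in K$, as Theorem 1 requires. Also $\theta_*+u_j\in K$, and conditions (i) and (ii) are immediate.

For (iii), $\|x-\theta_j\|\le\lambda\rho$ implies $x_j\ge\omega a_j/2$. If $\langle g,x\rangle=h(g)$, equality in Hölder's inequality gives $a_jg_j=h(g)(x_j/a_j)^{p-1}$. Hence
$$\langle g,u_j\rangle\ge\omega(\omega/2)^{p-1}h(g)\ge\lambda h(g).$$

*The Sobolev ball.* Assumption 1 holds with $Df=(f,\partial_1f,\dots,\partial_df)$. Use a periodized, compactly supported, twice continuously differentiable orthonormal wavelet basis, ordered by level. The embedding $W^{1,p}\subset B^1_{p,\infty}$ and the wavelet characterization of Besov spaces give Assumption 3 (Giné & Nickl, 2016, §4.3). Scaling gives $\|e_i\|_K\lesssim i^\alpha$.

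Theorem 1 therefore applies to the $k=2^\ell$ wavelets of one block, with $\rho=Rk^{-\alpha}$. Any centre with $\|\theta_*\|_K<1$ is allowed, with $\lambda>0$ independent of $k$.

For Assumption 2 take $\theta_*=0$. Put $\varphi(w)=|w|^{p-1}\operatorname{sgn}w$. Define $\psi$ on $[0,1]$ by
$$\psi(0)=0,\qquad\varphi\{\psi'(z)\}=\sin(2\pi z)\,|\sin(2\pi z)|,$$
and extend it by zero. By symmetry $\psi(1)=0$, and both $\psi$ and $\varphi(\psi')$ are continuously differentiable on $\mathbb R$.

For $k=m^d$ and $j\in\{0,\dots,m-1\}^d$, let
$$u_j(z)=c_m\prod_{i=1}^d\psi(mz_i-j_i),$$
where $c_m\asymp m^{d/p-1}$ is chosen so that $\|u_j\|_K=1$. These functions have essentially disjoint supports and a common norm $\rho=\|u_j\|\asymp k^{-\alpha}$. This gives (i). It also gives $\|\sum_jw_ju_j\|_K=\|w\|_p$, and hence (ii).

To prove (iii), set
$$v_j=\varphi(u_j)-\sum_i\partial_i\varphi(\partial_iu_j).$$
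Integration by parts and Hölder's inequality give $h(v_j)=\langle v_j,u_j\rangle=1$. Scaling gives $\|v_j\|\lesssim c_m^{p-1}m^{p-d/2}$, so $\|v_j\|\le C_0/\rho$ for a constant $C_0\ge1$.

Take $\lambda=(p-1)/(16C_0)$. If $x\in K$ and $\|x-u_j\|\le\lambda\rho$, then
$$\|x+u_j\|_K\ge\langle v_j,x+u_j\rangle\ge2-\lambda C_0.$$
By (S1), $\|x-u_j\|_K\le1/2$. Thus $\langle g,x\rangle=h(g)$ implies $\langle g,u_j\rangle\ge h(g)/2$, which proves (iii).

*Proof of Corollary 1.* Theorem 3 gives the upper bounds. In the constructions above with $\theta_*=0$, we have $\rho\asymp k^{-\alpha}$ and $\lambda$ is constant.

Taking $k$ to be a sufficiently large multiple of $n^{1/(2\alpha+2/q)}$ in Theorem 1 gives the lower bound $r_n(2/q)$. Taking it to be a sufficiently large multiple of $n^{1/(2\alpha+1/q)}$ in Theorem 2 gives $r_n(1/q)$. Rounding $k$ up to the form $2^\ell$ or $m^d$ changes only constants.

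It remains to recall the classical lower bound $r_n^*$. The set $K$ contains the cube with vertices $k^{-1/p}\sum_j\pm u_j$. For $k\asymp n^{1/(2s+1)}$ its sides have order $n^{-1/2}$. Apply the Varshamov–Gilbert bound and Fano's inequality to a small multiple of this cube (Tsybakov, 2009, Ch. 2). They show that any randomized estimator, including $TY$, has error at least a constant times $(k/n)^{1/2}\asymp r_n^*$ with probability at least $1/8$ at some vertex. ∎

*Proof of Corollary 2.* Take $k=\lceil n^q\rceil$, so that $\rho\asymp1/\log n$. The conditions of Theorems 1 and 2 hold for large $n$, which gives both lower bounds.

For the upper bound, give the first $\lceil n^{1/2}\rceil$ coordinates independent $N(0,1)$ priors and set the others to zero. Uniformly on $K$,
$$E\|Y-\theta_0\|^2\lesssim n^{-1/2}+(\log n)^{-2}.$$
Projection with $H=I$ does not increase this error.

Finally, soft thresholding an $N(\mu,1)$ variable at level $t$ has squared-error risk at most $e^{-t^2/2}+\min(\mu^2,1+t^2)$ (Donoho & Johnstone, 1994). Apply it to $n^{1/2}X_i$ with $t_i^2=4\log(i+1)$. The total risk for estimating $\theta_0$ is at most
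$$n^{-1}\sum_i(i+1)^{-2}+n^{p/2-1}\sum_i|\theta_{0i}|^p(1+t_i^2)^{1-p/2}\lesssim n^{p/2-1},$$
because $1-p/2<p$. ∎

*Proof of Corollary 3.* The law of $X$ is continuous in $\theta_0$ in total variation. Together with Fatou's lemma, this makes $Q_n(\cdot,\epsilon_n)$ lower semicontinuous. The sets
$$F_m=\{\theta_0\in K:Q_n(\theta_0,\epsilon_n)\le1/9\text{ for all }n\ge m\}$$
are therefore closed.

Suppose that $F_m$ has nonempty interior relative to $K$. That interior contains a point $\theta_*$ with $\|\theta_*\|_K<1$, which can be taken finitely supported for the weighted balls. Use the constructions above with this centre, and with $k$ of the same order as in the preceding two proofs.

The test points lie within $\rho\to0$ of $\theta_*$, so they belong to $F_m$ for large $n$. Yet Theorem 1 or 2 gives $Q_n(\theta_0,cr_n)\ge1/8$ at one of them, for a constant $c>0$. Since $\epsilon_n\le cr_n$ eventually, this is a contradiction.

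Each $F_m$ is thus nowhere dense, and the conclusion holds outside their union. That complement is dense in $K$ by Baire's theorem. ∎
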